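# A SHORT PROOF THAT NO MONOTONE CONFIDENCE BOUND FOR A RANKED MEAN IS EXACT\*

Claude

*Autonomous unpublished manuscript*

\*The source, *Naval Research Logistics Quarterly* 17, No. 1, is a whole issue of thirteen articles with no common main theorem. The theorems of its lead article, by Balas, already have proofs of a few lines. This note treats the main theorem of Dudewicz's article [1], numbered (30) there. The other articles are not treated.

## ABSTRACT

Independent samples are drawn from $k\ge2$ populations of a location family, and an upper confidence bound is wanted for $\mu_{[i]}$, the $i$th smallest population mean. Dudewicz, extending work of Fraser, showed under a bounded completeness condition that no bound which is nondecreasing in each sample mean has constant coverage probability $\gamma$, $0<\gamma<1$. The problem and earlier work are described in Section 1. In Section 2 the theorem is proved in two short paragraphs, using only monotonicity and Fubini's theorem. The proof applies to any independent additive errors, so completeness, densities, finite means and identical error distributions are all unnecessary. A separate argument (Appendix) shows that, for independent errors with a common continuous distribution, the $i$th ranked sample mean plus a suitable constant has the smallest maximal coverage among monotone upper bounds with coverage at least $\gamma$.

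## 1. INTRODUCTION

Let $k\ge2$ populations have densities $f(x-\theta_1),\dots,f(x-\theta_k)$ and finite means $\mu_1,\dots,\mu_k$. Independent samples of size $n$ yield sample means $X_1,\dots,X_k$. Brackets denote ranked values, so that $\mu_{[1]}\le\dots\le\mu_{[k]}$ and $X_{[1]}\le\dots\le X_{[k]}$. It is not known which population has which rank. Fix $i$ with $1\le i\le k$. The only feature of this model that we need is

$$X=\mu+Z,\qquad \mu\in\mathbb R^k, \tag{1}$$

where $Z_1,\dots,Z_k$ are independent real random variables whose distributions do not depend on $\mu$.

**(2) DEFINITION:** A *monotone bound* is a measurable function $h:\mathbb R^k\to\mathbb R$ that is nondecreasing in each argument. The *coverage* of the upper interval $(-\infty,h(X)]$ is

$$C(\mu)=P[\,h(\mu+Z)\ge\mu_{[i]}\,].$$

The coverage of the lower interval $[h(X),+\infty)$ is defined by reversing the inequality.

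Measurable means Borel measurable. If $Z$ has a density, as it does in [1], Lebesgue measurability is enough, with Fubini's theorem read for the completed product measure.

*Previous work.* Fraser [3] proved that, under regularity conditions, the largest mean has no upper bound of constant coverage $\gamma\in(0,1)$. Dudewicz [1, Theorem (30)] adapted Fraser's argument to every rank $i$. He assumes that $h$ is monotone and that the location family of the sample mean is boundedly complete on each half-line of parameter values. His proof has four stages:

1. Completeness turns constant coverage into constant conditional coverage, given all but one sample mean.
2. The sample space is divided according to which coordinate has rank $i$, and the point at which the coverage indicator jumps is located on each piece.
3. These jump points force $h(X)$ to be $X_{[i]}$ plus a constant.
4. That candidate is excluded by a calculation of its minimal coverage, which rests on two appendix results about order statistics.

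We know of no simpler proof of that theorem in the literature. The proof below uses none of these stages.

There are related impossibility results under other hypotheses. Lehmann [5] showed, under regularity assumptions, that the hypothesis $\theta_j\le\theta_j^*$ for all $j$ has no nontrivial unbiased test. He also derived tests of minimum bias under monotonicity conditions. Hirano and Porter [4] ruled out locally asymptotically quantile-unbiased estimation of nondifferentiable functionals.

## 2. UPPER AND LOWER INTERVALS; NONEXISTENCE AND OVERPROTECTION

When all the means are equal, any one of them can be sent to infinity, in a suitable direction, without changing $\mu_{[i]}$. If the coverage does not change either, then the event of covering cannot depend on the corresponding observation. An event that depends on none of the observations has probability 0 or 1.

**(3) THEOREM:** Assume (1), with $k\ge2$ and $1\le i\le k$. Let $h$ be a monotone bound and let $a\in\mathbb R$. If the upper (lower) interval has the same coverage $\gamma$ at every $\mu$ with $\mu_{[i]}=a$, then $\gamma=0$ or $\gamma=1$.

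**PROOF:** Replacing $h(x)$ by $h(x_1+a,\dots,x_k+a)-a$, we may take $a=0$.

*Upper Interval.* Let $\varphi$ be the indicator of $\{h\ge0\}$ and put $Y=\varphi(Z)$. Fix $j$. Let $v$ be the $j$th unit vector if $i=1$, and its negative if $i\ge2$. For $m=0,1,2,\dots$ the $i$th smallest coordinate of $mv$ is $0$, so

$$E\,\varphi(Z+mv)=\gamma .$$

The variables $\varphi(Z+mv)$ are monotone in $m$ and have equal expectations. Hence they all equal $Y$ almost surely, and so does their limit $Y_j$. This limit is obtained by sending the $j$th argument of the monotone function $\varphi$ to $+\infty$ or $-\infty$, so $Y_j$ does not involve $Z_j$.

Let $E_j$ denote integration over $Z_j$ with the other coordinates held fixed. By independence and Fubini's theorem, $E_j$ preserves almost sure equality of bounded functions of $Z$. Thus $E_jY=E_jY_j=Y_j=Y$ almost surely, for every $j$. Applying this for each $j$ in turn gives

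$$Y=E_1E_2\cdots E_kY=EY=\gamma\quad\text{almost surely.}$$

Since $Y$ takes only the values 0 and 1, $\gamma$ is 0 or 1.

*Lower Interval.* Let $\varphi$ be the indicator of $\{h\le0\}$. It is nonincreasing in each argument, and the same proof applies word for word. ∎

**(4) COROLLARY** (Dudewicz [1, Theorem (30)])**:** Take independent samples of size $n$ from $k\ge2$ populations with densities $f(x-\theta_j)$ and finite means. Let $1\le i\le k$ and $0<\gamma<1$. No upper confidence bound for $\mu_{[i]}$ that is a nondecreasing function of the sample means has coverage $\gamma$ for all $\mu$. This holds whether or not the family is boundedly complete.

**PROOF:** The centered sample means $Z_j=X_j-\mu_j$ satisfy (1). Apply Theorem (3). ∎

The proof of (3) is unchanged if the intervals are open, since the indicators of $\{h>0\}$ and $\{h<0\}$ are also monotone.

Note that monotonicity cannot be omitted from (3). Let each $Z_j$ be uniform on $(-\frac12,\frac12)$. Then $|X_{[i]}-\mu_{[i]}|<\frac12$, and the fractional part of $X_1$ is uniform on $[0,1)$ for every $\mu$. Let $B$ be the event that this fractional part is less than $\gamma$. The bound equal to $X_{[i]}+1$ on $B$ and to $X_{[i]}-1$ off $B$ has coverage exactly $\gamma$. Moreover, $1_B-\gamma$ has expectation zero for every $\mu$, so this family is not boundedly complete. Corollary (4) therefore includes families that the theorem of [1] does not.

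Independence cannot simply be omitted either. If $Z_1=\dots=Z_k$ is a single normal variable, then $X_{[i]}=\mu_{[i]}+Z_1$, and exact monotone bounds exist. It can, however, be weakened. Suppose that the distribution of $Z$ has the same null sets as some product probability measure $Q$. The proof that $Y=Y_j$ almost surely did not use independence. Carrying out the integrations $E_j$ under $Q$ then shows that $Y$ is almost surely constant, so again $\gamma\in\{0,1\}$. In particular, the conclusion of (3) holds for normal errors with any nonsingular covariance matrix.

A monotone bound with coverage at least $\gamma\in(0,1)$ must therefore overprotect at some $\mu$. Dudewicz [1, Theorems (24) and (25)] gave the minimal and maximal coverage of the natural bound $X_{[i]}+c$. The next result, which is not needed for (3) or (4), shows that no monotone bound improves on his maximum.

**(5) THEOREM:** Assume (1). Let $0<\gamma<1$ and put

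$$p=\gamma^{1/(k-i+1)},\qquad \Gamma=1-(1-p)^i .$$

Every monotone upper bound with $C(\mu)\ge\gamma$ for all $\mu$ has $\sup_\mu C(\mu)\ge\Gamma$. If the $Z_j$ have a common continuous distribution and $c$ is chosen so that $P[Z_1+c\ge0]=p$, then the bound $X_{[i]}+c$ has $\gamma\le C(\mu)\le\Gamma$ for all $\mu$.

**PROOF:** The first assertion follows by rearranging the inequality of Theorem (A–1) (see Appendix).

For the second, choose $k-i+1$ indices with $\mu_j\ge\mu_{[i]}$. If $Z_j+c\ge0$ for all of them, then $X_{[i]}+c\ge\mu_{[i]}$. Hence $C(\mu)\ge p^{k-i+1}=\gamma$. Next choose $i$ indices with $\mu_j\le\mu_{[i]}$. If $Z_j+c<0$ for all of them, then $X_{[i]}+c<\mu_{[i]}$. Hence $1-C(\mu)\ge(1-p)^i$. ∎

For example, under (1) any monotone upper bound for the middle one of three means that has coverage at least 0.90 has coverage above 0.997 at some $\mu$.

## 3. ACKNOWLEDGMENTS

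The nonexistence theorem is due to Fraser [3] and Dudewicz [1], and the coverage indicator $\varphi$ already appears in the proof in [1]. The second assertion of (5) is due to Dudewicz.

Both ingredients of the proof of (3) are familiar. Sending parameters to infinity in a monotone procedure is a standard device in multiple testing; see Lehmann, Romano and Shaffer [6], Wang and Owen [8, Lemma 3.5], and Li and Dong [7, Proposition 1]. That a function of independent variables is constant if it almost surely depends on none of them is the degenerate case of the Efron–Stein inequality [2]. The contribution here is to combine the two at the point where all means are equal.

The case $i=k$ of (5) corresponds to Lehmann's minimum-bias problem [5], and the case $i=1$ is related to it by reflection. No novelty is claimed for these two ranks.

## APPENDIX

**(A–1) THEOREM:** Assume (1), let $h$ be a monotone bound, and fix $a\in\mathbb R$. Let $\gamma_0$ and $\gamma_1$ be the infimum and supremum of the upper coverage $C(\mu)$ over $\{\mu:\mu_{[i]}=a\}$. Then

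$$\gamma_0^{1/(k-i+1)}+(1-\gamma_1)^{1/i}\le1 .$$

**PROOF:** As before, take $a=0$ and let $\varphi$ be the indicator of $\{h\ge0\}$. Consider all ordered partitions $\tau=(L,\{j\},U)$ of $\{1,\dots,k\}$ with $|L|=i-1$ and $|U|=k-i$. Group the arguments of $\varphi$ accordingly and define the events

$$
\begin{aligned}
F_L&=\Big\{\inf_{x_L}\varphi(x_L,Z_j,Z_U)=1\Big\},\\
G_U&=\Big\{\sup_{x_U}\varphi(Z_L,Z_j,x_U)=0\Big\},\\
D_\tau&=\Big\{\sup_{x_U}\,\inf_{x_L}\varphi(x_L,Z_j,x_U)=1\Big\}.
\end{aligned}
$$

If $L$ or $U$ is empty, the corresponding operation is omitted. The event $F_L$ is the same for all partitions with a given $L$, and $G_U$ is the same for all partitions with a given $U$.

Write $e_S$ for the indicator vector of a set $S$. For $m\ge0$, both $-me_L$ and $me_U$ have $i$th smallest coordinate 0. Monotonicity of $\varphi$ and bounded convergence give

$$P[F_L]=\lim_{m\to\infty}C(-me_L)\ge\gamma_0,\qquad P[G_U]=1-\lim_{m\to\infty}C(me_U)\ge1-\gamma_1 .$$

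The indicator of $D_\tau$ is a nondecreasing function of $Z_j$ alone. Put $p_\tau=P[D_\tau]$. Taking $x_U=Z_U$ shows that $F_L\subseteq D_\tau$, and taking $x_L=Z_L$ shows that $G_U\subseteq D_\tau^{\,c}$.

The $k-i+1$ partitions with a given $L$ have distinct indices $j$, so their events $D_\tau$ are independent. The same is true of the $i$ partitions with a given $U$. Therefore

$$\prod_{\tau\text{ with given }L}p_\tau\ge\gamma_0,\qquad \prod_{\tau\text{ with given }U}(1-p_\tau)\ge1-\gamma_1 .$$

Let $\bar p$ be the average of $p_\tau$ over all partitions. Apply the arithmetic–geometric mean inequality to each product, and then average over $L$ and over $U$ respectively. This gives

$$\bar p\ge\gamma_0^{1/(k-i+1)},\qquad 1-\bar p\ge(1-\gamma_1)^{1/i}.$$

Adding the two inequalities completes the proof. ∎

## REFERENCES

[1] Dudewicz, E. J., "Confidence Intervals for Ranked Means," Naval Research Logistics Quarterly *17*, 69–78 (1970).

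[2] Efron, B. and C. Stein, "The Jackknife Estimate of Variance," Annals of Statistics *9*, 586–596 (1981).

[3] Fraser, D. A. S., "Confidence Bounds for a Set of Means," Annals of Mathematical Statistics *23*, 575–585 (1952).

[4] Hirano, K. and J. R. Porter, "Impossibility Results for Nondifferentiable Functionals," Econometrica *80*, 1769–1790 (2012).

[5] Lehmann, E. L., "Testing Multiparameter Hypotheses," Annals of Mathematical Statistics *23*, 541–552 (1952).

[6] Lehmann, E. L., J. P. Romano, and J. P. Shaffer, "On Optimality of Stepdown and Stepup Multiple Test Procedures," Annals of Statistics *33*, 1084–1108 (2005).

[7] Li, L. and Y. Dong, "Minimax Regret and Monotone Optimality in Multiple Testing," arXiv:2611.03155 (2026).

[8] Wang, J. and A. B. Owen, "Admissibility in Partial Conjunction Testing," arXiv:1508.00934 (version of December 2016).
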